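\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nb}{nb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{A Short Proof Of The Lauritzen-Chen Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive density can be factored into odds ratio functions, following Chen, or into interaction potentials, following Lauritzen. Shpitser showed that each of the odds ratios is a product of potentials. He deduced a non-redundant and variationally independent likelihood for graphical models.

We give a short, self-contained proof. Once both kinds of factor are written using the operators that set a variable to its reference value, the identity between them is an instance of the distributive law. The same operators identify the parameters and their exact range. We use no M\"obius inversion, no counting of signs, no induction on the order of an interaction, and no earlier result on odds ratios. The proof also makes explicit the one condition that variational independence requires: the normalizing function must be finite.
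\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Undirected graphical models describe a joint distribution through factors attached to the cliques of a graph \citep{lauritzen96}. Many choices of factors give the same distribution, so they must be normalized before they can serve as parameters. The odds ratio decomposition of \citet{chen03,chen07,chen10} does have identified factors, but these are indexed by an ordering of the variables and not by cliques.

\citet{shpitser23} reconciled the two descriptions. His main result is that each of Chen's odds ratios is a product of Lauritzen's potentials (his Theorem~2), and that the resulting \emph{Lauritzen-Chen (L-C) decomposition} has non-redundant and variationally independent terms (his Corollary~1). The three-variable decomposition had been used by \citet{malinsky22}.

The published proof obtains the identity by counting signs in a double sum over subsets, in five cases. The statement about the terms rests on Chen's bivariate theorem, which is derived by a long calculation with Bayes' rule. One induction extends that theorem to many variables. A second, which changes the variable ordering as it proceeds, separates the potentials. A third finds the restrictions that the potentials obey.

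In this paper we replace all of these steps by one use of the distributive law (Theorem~\ref{thm:main}) and one short lemma (Lemma~\ref{lem:unique}). The tools are classical. Substitution operators are the ``blackening algebra'' of \citet{hc71}; see also \citet{clifford90}. Lemma~\ref{lem:unique} is the existence and uniqueness of the canonical potential \citep{grimmett73,besag74,younes24}, which \citet{kuo10} treat by commuting projections under the name of anchored decomposition. We prove it in full. Our contribution is to observe that Chen's odds ratios factor in the same operators, and that uniqueness then makes Chen's theorem and the three inductions unnecessary.

One clause of the original statement needs care. Terms can be combined only if their product has a finite integral. This is left implicit by \citet{shpitser23}, and without it variational independence is false, already for Gaussian densities. We prove that it is the only constraint linking the terms.

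Sections~\ref{sec:prelims} and~\ref{sec:terms} fix definitions, and Section~\ref{sec:decomp} writes the two decompositions in operator form. The main proof is in Section~\ref{sec:connections}. Section~\ref{sec:dags} covers chain graphs and Bayesian networks, and is followed by examples and a discussion.

\section{PRELIMINARIES}
\label{sec:prelims}

The random variables are indexed by $V=\{1,\dots,K\}$ in an arbitrary order, and the conditioning variables by a finite set $W$. Each random variable takes values in a space with a nonzero $\sigma$-finite measure, and has a fixed \emph{reference value} $v_k^*$. All functions are measurable and finite. The subscripts $<k$, $>k$ and $-k$ stand for the indices in $V$ below, above and different from $k$.

A \emph{positive density} is a function $p(\vec v\mid\vec w)>0$ that integrates to $1$ for every $\vec w$. Both decompositions evaluate $p$ at particular points, so we regard it as a function and not as an almost everywhere equivalence class. As in the original statement, the conditionals
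\[
p_k(v_k\mid\vec w)\equiv p(v_k\mid \vec v^{\,*}_{-k},\vec w)
=\frac{p(v_k,\vec v^{\,*}_{-k}\mid\vec w)}{\int p(u,\vec v^{\,*}_{-k}\mid\vec w)\,du}
\]
are taken to exist, meaning that the denominators are finite.

A conditional undirected graph $\G$ has undirected edges within $V$ and directed edges from $W$ to $V$. Write $\nb(k)\subseteq V$ and $\pa(k)\subseteq W$ for the neighbors and parents of $k$. For $C\subseteq V$ put $C^*=\bigcap_{k\in C}\pa(k)$, with $\emptyset^*=W$. A clique is a possibly empty set of pairwise adjacent vertices in $V$. The \emph{conditional Markov random field (CMRF) model} of $\G$ consists of the positive densities that are products, over cliques $C$, of functions of $(\vec v_C,\vec w_{C^*})$.

\section{NON-REDUNDANCE AND VARIATIONAL INDEPENDENCE}
\label{sec:terms}

Call a positive function $\psi(\vec v,\vec w)$ \emph{anchored on} $C\subseteq V$ if it depends on $\vec v$ only through $\vec v_C$, and equals $1$ whenever $v_i=v_i^*$ for some $i\in C$.

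A \emph{specification} $\theta$ consists of a positive univariate density $q_k(v_k\mid\vec w)$ for each $k$, and a function $\psi_C$ anchored on $C$ for each $C\subseteq V$ with $|C|\ge2$. Each of these requirements concerns a single term. Put
\[
F_\theta=\prod_{k=1}^K q_k\prod_{|C|\ge2}\psi_C,
\qquad
Z_\theta(\vec w)=\int F_\theta(\vec v,\vec w)\,d\vec v .
\]
The likelihood $F_\theta/Z_\theta$ is defined exactly when $Z_\theta(\vec w)<\infty$ for all $\vec w$. We then call $\theta$ \emph{normalizable}. This is automatic if the state spaces are finite. On arbitrary spaces it holds whenever each $\psi_C$ is bounded in $\vec v$, since $Z_\theta\le\prod_C\sup_{\vec v}\psi_C$.

The L-C decomposition assigns a specification, its list of terms, to each positive density. The terms are \emph{non-redundant} if different normalizable specifications give different likelihoods. They are \emph{variationally independent} if they can be chosen separately: every specification whose likelihood is defined is the list of terms of some density. Section~\ref{sec:examples} shows that this cannot be extended to all specifications.

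\section{LIKELIHOOD DECOMPOSITIONS IN OPERATOR FORM}
\label{sec:decomp}

Chen's factors are the odds ratios $\eta_k\equiv OR(v_k,\vec v_{<k}\mid\vec v^{\,*}_{>k},\vec w)$ for $k\ge2$, and Lauritzen's are the potentials $\phi_C$ for $C\subseteq V$:
\begin{align}
\eta_k&=
\frac{p(\vec v_{<k},v_k,\vec v^{\,*}_{>k}\mid\vec w)\;p(\vec v^{\,*}_{<k},v_k^*,\vec v^{\,*}_{>k}\mid\vec w)}
{p(\vec v_{<k},v_k^*,\vec v^{\,*}_{>k}\mid\vec w)\;p(\vec v^{\,*}_{<k},v_k,\vec v^{\,*}_{>k}\mid\vec w)},
\label{eqn:eta}\\
\log\phi_C&=\sum_{B\subseteq C}(-1)^{|C\setminus B|}\log p(\vec v_B,\vec v^{\,*}_{V\setminus B}\mid\vec w).
\label{eqn:phi}
\end{align}

Let $R_i$ be the linear operator that substitutes $v_i^*$ for $v_i$ in a function of $(\vec v,\vec w)$. These operators commute, and $R_i^2=R_i$. Put
\[
R_S=\prod_{i\in S}R_i,
\qquad
P_C=\prod_{i\in C}(1-R_i)\prod_{i\in V\setminus C}R_i .
\]
Multiplying out the brackets shows that definitions (\ref{eqn:eta}) and (\ref{eqn:phi}) read
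\begin{equation}
\log\eta_k=(1-R_{<k})(1-R_k)R_{>k}\log p,
\qquad
\log\phi_C=P_C\log p .
\label{eqn:ops}
\end{equation}

\begin{lem}[Canonical potentials]
\label{lem:unique}
For any positive function $p$, we have $p=\prod_{C\subseteq V}\phi_C$ with each $\phi_C$ anchored on $C$, and this is the only such factorization.
\end{lem}

\begin{proof}
The factorization holds because $\sum_CP_C=\prod_i\big((1-R_i)+R_i\big)=1$. By definition, $e^g$ is anchored on $C$ if and only if
\[
R_ig=0\ \text{ for } i\in C,\qquad R_ig=g\ \text{ for } i\notin C.
\]
The function $g=P_C\log p$ qualifies, since $R_i(1-R_i)=0$ and $R_i^2=R_i$.

Suppose that $p=\prod_D\psi_D$ with $\psi_D$ anchored on $D$. The $i$th factor of $P_C$ fixes $\log\psi_D$ if $i$ lies in both or neither of $C$ and $D$, and annihilates it otherwise. Hence $P_C\log p=\log\psi_C$, that is, $\phi_C=\psi_C$.
\end{proof}

\section{CONNECTING THE CHEN AND LAURITZEN DECOMPOSITIONS}
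\label{sec:connections}

For three variables, the identity to be proved is $\eta_3=\phi_{\{1,3\}}\phi_{\{2,3\}}\phi_{\{1,2,3\}}$. By (\ref{eqn:ops}), it results from applying
\[
1-R_1R_2=(1-R_1)R_2+R_1(1-R_2)+(1-R_1)(1-R_2)
\]
to $(1-R_3)\log p$. The general case is no harder, and does not need Lemma~\ref{lem:unique}.

\begin{thm}[Theorem 2 of \citealp{shpitser23}]
\label{thm:main}
For any positive function $p$ and each $k=2,\dots,K$,
\[
OR(v_k,\vec v_{<k}\mid\vec v^{\,*}_{>k},\vec w)
=\prod_{\{k\}\subsetneq C\subseteq\{1,\dots,k\}}\phi_C(\vec v_C,\vec w).
\]
\end{thm}

\begin{proof}
Sum $P_C$ over all sets $C$ with largest element $k$. Each $i<k$ may be in $C$ or not, so by the distributive law the sum is
\[
\Big(\prod_{i<k}\big((1-R_i)+R_i\big)\Big)(1-R_k)R_{>k}=(1-R_k)R_{>k}.
\]
Removing $P_{\{k\}}=R_{<k}(1-R_k)R_{>k}$ leaves $(1-R_{<k})(1-R_k)R_{>k}$. Apply this to $\log p$ and use (\ref{eqn:ops}).
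\end{proof}

The \emph{L-C terms} of $p$ are the conditionals $p_k$ and the potentials $\phi_C$ with $|C|\ge2$. The next statement is Corollary~1 of \citet{shpitser23}, with the range of the terms made explicit.

\begin{cor}[L-C decomposition]
\label{cor:lc}
\leavevmode
\begin{itemize}
\item[(a)] The L-C terms of a positive density $p$ form a normalizable specification, and
\begin{equation}
p=\prod_{C\subseteq V}\phi_C
=\frac1Z\prod_{k=1}^Kp_k\prod_{|C|\ge2}\phi_C
=\frac1Z\prod_{k=1}^Kp_k\prod_{k=2}^K\eta_k,
\qquad
Z(\vec w)=\frac{\prod_kp_k(v_k^*\mid\vec w)}{\phi_\emptyset(\vec w)}.
\label{eqn:lc}
\end{equation}
\item[(b)] Every normalizable specification $\theta$ is the list of L-C terms of exactly one positive density, namely $F_\theta/Z_\theta$.
\end{itemize}
Thus positive densities are in bijection with normalizable specifications, and the L-C terms are non-redundant and variationally independent.
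\end{cor}

\begin{proof}
(a) Lemma~\ref{lem:unique} gives the first equality and shows that the potentials are anchored. The second equality holds because $\phi_{\{k\}}=p_k(v_k\mid\vec w)/p_k(v_k^*\mid\vec w)$ by (\ref{eqn:phi}). For the third, group the sets $C$ by their largest element and apply Theorem~\ref{thm:main}. Since $p$ integrates to $1$, the product of its L-C terms integrates to $Z(\vec w)<\infty$.

(b) By (a), the only candidate is $p=F_\theta/Z_\theta$. Write it as
\[
p=\frac{\prod_kq_k(v_k^*\mid\vec w)}{Z_\theta(\vec w)}\;
\prod_{k=1}^K\frac{q_k(v_k\mid\vec w)}{q_k(v_k^*\mid\vec w)}\;
\prod_{|C|\ge2}\psi_C .
\]
These factors are anchored on $\emptyset$, on $\{k\}$ and on $C$ respectively, so $\phi_C=\psi_C$ by Lemma~\ref{lem:unique}. At $\vec v_{-k}=\vec v^{\,*}_{-k}$ every $\psi_C$ equals $1$, so $p$ is proportional to $q_k$ as a function of $v_k$. Hence $p_k$ exists and equals $q_k$.
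\end{proof}

The case $K=2$ is Chen's bivariate theorem, which here is a consequence and not an input.

To bring in a graph, say that a specification \emph{respects} $\G$ if $\psi_C=1$ whenever $C$ is not a clique, and if $q_k$ and $\psi_C$ depend on $\vec w$ only through $\vec w_{\pa(k)}$ and $\vec w_{C^*}$ respectively. Again each requirement concerns a single term. The following covers Corollary~2 and Lemma~1 of \citet{shpitser23}.

\begin{cor}[L-C factorization of CMRFs]
\label{cor:cmrf}
The bijection of Corollary~\ref{cor:lc} maps the CMRF model of $\G$ onto the normalizable specifications that respect $\G$. For $p$ in this model, with $Z$ as in (\ref{eqn:lc}),
\begin{equation}
p(\vec v\mid\vec w)=\frac1{Z(\vec w)}\prod_{k=1}^Kp(v_k\mid\vec v^{\,*}_{\nb(k)},\vec w_{\pa(k)})
\prod_{\substack{C\text{ a clique}\\|C|\ge2}}\phi_C(\vec v_C,\vec w_{C^*}).
\label{eqn:cmrf}
\end{equation}
\end{cor}

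\begin{proof}
If $\theta$ is normalizable and respects $\G$, then $F_\theta/Z_\theta$ is a clique factorization.

Conversely, let $p$ be in the model. In the ratio $p/R_ip$ the factors of cliques not containing $i$ cancel, so
\begin{equation}
(1-R_i)\log p\quad\text{depends only on}\quad v_i,\ \vec v_{\nb(i)},\ \vec w_{\pa(i)}.
\label{eqn:local}
\end{equation}
For each $i\in C$ the same is true of $\log\phi_C$, because $P_C$ has the factor $1-R_i$ and its other factors introduce no new variables. So $\phi_C$ depends on $\vec w$ only through $\vec w_{C^*}$. If $C$ contains distinct non-adjacent vertices $i$ and $j$, then $\phi_C$ is free of $v_j$, and setting $v_j=v_j^*$ gives $\phi_C=1$. Finally, $p(v_k\mid\vec v_{-k},\vec w)$ is $p/R_kp$ normalized in $v_k$, so (\ref{eqn:local}) gives $p_k=p(v_k\mid\vec v^{\,*}_{\nb(k)},\vec w_{\pa(k)})$. Thus the terms respect $\G$, and (\ref{eqn:lc}) becomes (\ref{eqn:cmrf}).
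\end{proof}

The pairwise Markov property also yields (\ref{eqn:local}), since $p/R_ip$ is a ratio of two values of the full conditional of $v_i$. The argument is therefore a proof of the conditional Hammersley-Clifford theorem too, along the lines of \citet{hc71}.

\section{CHAIN GRAPH AND BAYESIAN NETWORK MODELS}
\label{sec:dags}

A chain graph is a mixed graph whose undirected components, or \emph{blocks}, can be listed as $B_1,\dots,B_m$ so that every directed edge points to a later block. Each block $B_j$ and its parents $\pa(B_j)$ define a conditional undirected graph $\G_j$. The positive Lauritzen-Wermuth-Frydenberg model consists of the products $p=\prod_jf_j(\vec v_{B_j}\mid\vec v_{\pa(B_j)})$ with $f_j$ in the CMRF model of $\G_j$. We recover Corollary~3 of \citet{shpitser23}.

\begin{cor}[L-C factorization of chain graph models]
\label{cor:cg}
Multiplying the factorizations (\ref{eqn:cmrf}) over blocks gives a bijection from the lists $(\theta_1,\dots,\theta_m)$, where $\theta_j$ is normalizable and respects $\G_j$, onto the chain graph model.
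\end{cor}

\begin{proof}
Take any such $f_1,\dots,f_m$ and integrate out blocks from last to first. This shows that their product $p$ is a density whose margin on $B_1\cup\dots\cup B_j$ is $f_1\cdots f_j$. So $p$ determines each $f_j$ as a ratio of consecutive margins, and $f_j=p(\vec v_{B_j}\mid\vec v_{\pa(B_j)})$. Now apply Corollary~\ref{cor:cmrf} to each block.
\end{proof}

The essential graph of a directed acyclic graph is a chain graph that is Markov equivalent to it, and depends only on its Markov equivalence class \citep{andersson97}. Applying Corollary~\ref{cor:cg} to the essential graph gives Shpitser's likelihood for Bayesian networks, which is shared by the whole class.

\section{EXAMPLES}
\label{sec:examples}

Consider the four-cycle with edges $\{1,2\}$, $\{1,3\}$, $\{2,4\}$, $\{3,4\}$ and $W=\emptyset$. Theorem~\ref{thm:main} and Corollary~\ref{cor:cmrf} give
\[
\eta_2=\phi_{\{1,2\}},\qquad\eta_3=\phi_{\{1,3\}},\qquad\eta_4=\phi_{\{2,4\}}\phi_{\{3,4\}}.
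\]
For binary variables every specification is normalizable. The model is then parameterized by four probabilities and four odds ratios, which range over all of $(0,1)^4\times(0,\infty)^4$.

To see why normalizability cannot be dropped, take $v_1^*=v_2^*=0$ and the Gaussian densities
\[
p_{a,\gamma}(v_1,v_2)\propto\exp\{-a(v_1^2+v_2^2)/2+\gamma v_1v_2\},\qquad|\gamma|<a.
\]
Their L-C terms are two $N(0,1/a)$ densities and the odds ratio $e^{\gamma v_1v_2}$. Combine the univariate terms of $p_{1,0}$ with the odds ratio of $p_{3,2}$. The product is proportional to
\[
\exp\{-(v_1-v_2)^2/2+v_1v_2\}.
\]
This is at least $e^{-1/2}$ on the strip $v_1,v_2\ge0$, $|v_1-v_2|\le1$, which has infinite area. By Corollary~\ref{cor:lc}(a), no density has these three terms, although each of them belongs to some density. The claims of variational independence in \citet{shpitser23}, and the claim in his Lemma~1 that the terms obey no further restriction, must therefore be read as applying to normalizable specifications.

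\section{DISCUSSION}

Lauritzen's potentials are the $2^K$ terms in the expansion of $\prod_i\big((1-R_i)+R_i\big)$, applied to $\log p$. Chen's odds ratios collect the terms of order at least two by their largest index. The parameters are identified because each operator $P_C$ returns its own potential and annihilates all the others.

For modeling, Corollary~\ref{cor:lc} gives an exact criterion. Parametric or semi-parametric classes, chosen separately for the L-C terms, can be combined freely if and only if every combination is normalizable. Bounded interactions always pass this test. For unbounded ones, such as bilinear log odds ratios, it has to be checked against the tails of the univariate terms. Computing the normalizing function remains a separate problem, which we have not addressed.

\end{document}
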